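# A SHARP LOWER BOUND FOR THE SPREAD OF THE DELAY TIME IN PAGE'S PROCEDURE UNDER AN INVARIANCE PRINCIPLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fremdt (2013) states limit distributions for the stopping times of Page's and the ordinary CUSUM procedure. They are stated for errors that satisfy an invariance principle with rate $n^{1/\nu}$, $\nu>2$, and for any consistent variance estimator based on a training sample of size $m$. We determine exactly when some estimator makes these limits valid for all stationary ergodic errors with that approximation rate. All of Fremdt's change scenarios can be covered if and only if the boundary parameter satisfies $\gamma>2/(\nu+2)$. Outside the admissible range every consistent estimator fails for some strongly mixing Gaussian sequence, and no other deterministic centering restores the limit on the whole class. We also find the best attainable order of the spread of the stopping time. For $\gamma=0$ and a change of fixed size within $O(\sqrt m)$ monitoring steps, it is $m^{1/4+1/(2\nu)}$ instead of $m^{1/4}$.

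*Abbreviated Title:* Spread of the delay time of Page's CUSUM

## 1 Introduction

A monitoring procedure is judged by how long it takes to react to a change and by how predictable this time is. In the framework of Chu et al. (1996), unknown parameters are estimated from a stable training sample of size $m$, and an alarm is raised when a detector crosses a boundary. Two common detectors are the ordinary CUSUM of Horváth et al. (2004) and the CUSUM of Page (1954).

Aue and Horváth (2004) proved that the stopping time of the ordinary CUSUM is asymptotically normal under early changes. Fremdt (2013) treated both detectors and changes at times of order $m^\beta$, $\beta<1$. He found that the limit for Page's detector passes from a normal to a negative half-normal law as the change occurs later. Aue et al. (2015) carried these results over to ARMA residuals with $\sqrt m$-consistent parameter estimators, and Kirch and Stoehr (2022) studied U-statistics and later changes. For recent detectors with shorter delays, see Bastian and Kutta (2025).

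Fremdt's theorems ask very little of the model. The errors need only satisfy an invariance principle with rate $n^{1/\nu}$, and its scale parameter $\sigma$ may be replaced in the boundary by any weakly consistent estimator. The proof, however, treats this estimator as equal to $\sigma$. That is harmless for the level of the test, but not for the delay, whose centering depends on $\sigma$ and is much larger than its normalization. One might expect a well-chosen estimator to close the gap. We show that for stationary ergodic errors this is so exactly in an explicit range of scenarios. For $\gamma=0$ and changes of fixed size, this range excludes all $\beta\le 1/2$, however large $\nu$ is.

The obstruction is governed by the rate
$$\rho_m=m^{-1/4+1/(2\nu)}.$$
Over the class just described, $\sigma$ can be estimated with error $O_P(\rho_m)$. But no consistent estimator lies within $o_P(\rho_m)$ of a deterministic sequence for every member of the class. A corresponding bound follows for every stopping rule whose delay is $o(m)$ and is, to first order, a smooth increasing function of $\sigma$.

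Upper bounds for variance estimators in terms of approximation rates are classical; see Steinebach (1995) and Flegal and Jones (2010). We claim no novelty for ours. On the negative side, Pötscher (2002) and Müller (2007) showed that long-run variance estimation is ill-posed or fragile over large classes, without a prescribed approximation rate.

The closest quantitative work known to us is the preprint arXiv:2612.25775 (2026). It identifies $s=(\nu-2)/(2(\nu+2))$ as the critical decay exponent for approximating linear processes at rate $n^{1/\nu}$. Inserting this value into the usual nonparametric rate $m^{-s/(2s+1)}$ gives $\rho_m$, so the exponent of the estimation error can be anticipated from that work. The delay problem needs the exact order, for one fixed error sequence. It also needs a bound on random fluctuations, since a bias could be absorbed into the centering.

Our construction does not use that preprint. It combines a variant of the Markovian pursuit of Lifshits and Setterqvist (2015), Goldstein's (1979) maximal coupling, and a two-point argument in the spirit of Brown and Low (1996).

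Section 2 gives the model and the main results. Section 3 evaluates them in the scenarios of Fremdt's simulation study. The proofs are in the appendix.

## 2 Fluctuations of the stopping times

We observe
$$X_i=\mu+\varepsilon_i+\Delta_m I\{i\ge m+k^*\},\qquad i\ge1,$$
where $k^*\ge1$ and the errors have mean zero. Fix $\nu>2$, $\gamma\in[0,1/2)$ and a critical value $c>0$. Limits are taken as $m\to\infty$. We use Fremdt's assumptions:

- **(A1)** $\sum_{i=1}^m\varepsilon_i=O_P(\sqrt m)$.
- **(A2)** For some $\sigma>0$ and Wiener processes $W_m$,
$$\sup_{k\ge1}k^{-1/\nu}\Big|\sum_{i=1}^k\varepsilon_{m+i}-\sigma W_m(k)\Big|=O_P(1).$$
- **(A3)** $k^*=\lfloor\theta m^\beta\rfloor$ with $\theta>0$ and $0\le\beta<1$.
- **(A4)** $\sqrt m|\Delta_m|\to\infty$.
- **(A5)** $\Delta_m=O(1)$.

A *scenario* is a choice of $\mu,k^*,\Delta_m$ satisfying (A3)–(A5) and
$$|\Delta_m|m^{\gamma-1/2}(k^*)^{1-\gamma}\to C_1\in[0,\infty].$$
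Fremdt's cases (I), (II) and (III) are $C_1=0$, $0<C_1<\infty$ and $C_1=\infty$.

Put $Q(k)=\sum_{i=m+1}^{m+k}X_i-\frac km\sum_{i=1}^mX_i$. Let $\Gamma(k)$ be one of the four detectors
$$Q(k),\qquad |Q(k)|,\qquad Q(k)-\min_{0\le i\le k}Q(i),\qquad \max_{0\le i\le k}|Q(k)-Q(i)|.$$
The last two are Page's. For the one-sided detectors we assume $\Delta_m>0$. Given a nonnegative estimator $\hat\sigma_m=\hat\sigma_m(X_1,\dots,X_m)$, the stopping time is
$$\tau_m=\min\{k\ge1:\Gamma(k)\ge\hat\sigma_m c\,g(m,k)\},\qquad g(m,k)=m^{1/2-\gamma}k^\gamma(1+k/m)^{1-\gamma}.$$

For $s\ge0$ let $a_m(s)$ be the unique solution $a\ge k^*$ of
$$|\Delta_m|(a-k^*)=s\,c\,m^{1/2-\gamma}a^\gamma. \tag{1}$$
Define
$$a_m=a_m(\sigma),\qquad \vartheta_m=1-\gamma\Big(1-\frac{k^*}{a_m}\Big),\qquad b_m=\frac{\sigma\sqrt{a_m}}{|\Delta_m|\vartheta_m},\qquad \kappa_m=\Big(\frac{a_m}{m}\Big)^{1/2-\gamma}.$$
Here $a_m$ and $b_m$ are Fremdt's normalizing sequences. By (1), $k^*/a_m$ converges to a limit $d$. This limit is $0$ under (I), is $1$ under (III), and solves $1-d=(c\sigma/C_1)d^{1-\gamma}$ under (II).

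For the ordinary detectors let $\Psi$ be the standard normal law. For Page's detectors let $\Psi$ be the law of $\min_{0\le t\le d}W(t)-W(1)$, where $W$ is a Wiener process. The statement under study is
$$\frac{\tau_m-a_m}{b_m}\xrightarrow{\ \mathcal D\ }\Psi. \tag{2}$$

**Remark 2.1.** For Page's detectors, $\Psi$ is also the law of $-\sup_{1-d\le t\le1}W(t)$. This is the interval obtained in the proof of Fremdt (2013). His statement of case (II) has $d$ in place of $1-d$.

With a random centering, the limit holds for every consistent estimator.

**Theorem 2.1.** *Fix a scenario and assume (A1), (A2) and $\hat\sigma_m\to\sigma$ in probability. Then*
$$\frac{\tau_m-a_m(\hat\sigma_m)}{b_m}\xrightarrow{\ \mathcal D\ }\Psi.$$
*Moreover, for all constants $s_m\to\sigma$,*
$$\frac{a_m(\hat\sigma_m)-a_m(s_m)}{b_m}=\Big(\frac c\sigma+o_P(1)\Big)\frac{\hat\sigma_m-s_m}{\kappa_m}. \tag{3}$$

Assumptions (A1) and (A2) do not link the training sample to $\sigma$, so we add stationarity. Let $\mathcal S_\nu$ be the class of strictly stationary, ergodic, zero-mean sequences that, on a suitable probability space, satisfy
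$$\sum_{i=1}^n\varepsilon_i-\sigma B(n)=O(n^{1/\nu})\quad\text{a.s.}$$
for some $\sigma>0$ and some Wiener process $B$. These sequences satisfy (A1) and (A2). From now on, *consistent* means convergent to $\sigma$ in probability for every member of $\mathcal S_\nu$.

Let $J=\lceil m^{1/2-1/\nu}\rceil$ and $\ell=\lfloor m/J\rfloor$. Let $\Sigma_1,\dots,\Sigma_J$ be the sums of the training observations over consecutive blocks of length $\ell$, and let $\bar\Sigma$ be their average. The block estimator is given by
$$\hat\sigma_m^2=\frac1{(J-1)\ell}\sum_{i=1}^J(\Sigma_i-\bar\Sigma)^2. \tag{4}$$

**Theorem 2.2.** *Fix a scenario and one of the four detectors.*

*(a) If $\rho_m=o(\kappa_m)$, then with the estimator (4) the limit (2) holds for every member of $\mathcal S_\nu$.*

*(b) If $\rho_m\ne o(\kappa_m)$, then for every consistent estimator, (2) fails for some strongly mixing Gaussian member of $\mathcal S_\nu$ with nonnegative summable autocovariances.*

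*(c) If $\rho_m\ne o(\kappa_m)$, then for every consistent estimator there is a member of $\mathcal S_\nu$, with finite moments of all orders, for which no constants $\tilde a_m$ satisfy $(\tau_m-\tilde a_m)/b_m\xrightarrow{\mathcal D}\Psi$.*

*The condition $\rho_m=o(\kappa_m)$ does not depend on $\sigma$ or $c$. It holds in all scenarios if and only if $\gamma>2/(\nu+2)$. For $\Delta_m\equiv\Delta\ne0$ it holds if and only if*
$$\gamma>\frac2{\nu+2}\qquad\text{or}\qquad(1-2\gamma)(1-\beta)<\frac12-\frac1\nu. \tag{5}$$

The next result gives the order that replaces $b_m$. Its second part concerns general stopping rules $\tau'_m$, for which the event $\{\tau'_m\le k\}$ is determined by $X_1,\dots,X_{m+k}$. Such a rule may update its variance estimate during monitoring.

**Theorem 2.3.** *Fix a scenario.*

*(a) For each of the four detectors with the estimator (4), and for every member of $\mathcal S_\nu$,*
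$$\tau_m-a_m=O_P\big(b_m+\rho_m(a_m-k^*)\big).$$
*No consistent estimator achieves $o_P$ in place of $O_P$ throughout $\mathcal S_\nu$. This remains true if the centering on the left may be any sequence of constants depending on the law of the errors.*

*(b) Let $0<D_m=o(m)$, and let $h$ be continuously differentiable on $(0,\infty)$ with $h'>0$. Suppose that stopping rules $\tau'_m$ satisfy $(\tau'_m-k^*)/D_m\to h(\sigma)$ in probability for every member of $\mathcal S_\nu$. Then, for every infinite set $\mathbb M\subset\mathbb N$, there is a member of $\mathcal S_\nu$ for which no constants $\tilde a_m$ satisfy $\tau'_m-\tilde a_m=o_P(\rho_mD_m)$ along $\mathbb M$.*

The lower bounds in both theorems rest on the following result.

**Theorem 2.4.** *Let $T_m=T_m(\varepsilon_1,\dots,\varepsilon_{2m})$ be real-valued statistics and let $\mathbb M\subset\mathbb N$ be infinite.*

*(a) For some strongly mixing Gaussian member of $\mathcal S_\nu$ with nonnegative summable autocovariances,*
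$$\liminf_{m\in\mathbb M}P(|T_m-\sigma|\le\rho_m)<1.$$

*(b) If $T_m$ is consistent, then for some member of $\mathcal S_\nu$ with finite moments of all orders,*
$$\liminf_{m\in\mathbb M}\ \sup_{x\in\mathbb R}P(|T_m-x|\le\rho_m)<1.$$

In all these lower bounds the error sequence depends on the procedure but not on $m$, and the failure occurs for infinitely many $m$. They therefore rule out even limit theorems that claim no uniformity over the class.

## 3 A small illustration

Fremdt's simulations use $\Delta_m=1$, three values of $\gamma$ and four choices of $\beta$. By (5), some consistent estimator yields (2) throughout $\mathcal S_\nu$ exactly when $\nu$ exceeds the following value.

| $\gamma$ | $\beta=0$ | $\beta=0.45$ | case (II) | $\beta=0.75$ |
|---|---|---|---|---|
| $0$ | $\infty$ | $\infty$ | $\infty$ | $4$ |
| $0.25$ | $6$ | $40/9$ | $6$ | $8/3$ |
| $0.45$ | $22/9$ | $200/89$ | $22/9$ | $40/19$ |

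For $\gamma=0$ and $\beta\le1/2$ we have $a_m-k^*=\sigma c\sqrt m$ and $b_m\asymp m^{1/4}$. The optimal order in Theorem 2.3 is then $m^{1/4+1/(2\nu)}$.

Additional knowledge of the errors can remove the obstruction. Since $\sqrt m\,\kappa_m\to\infty$, Theorem 2.1 gives (2) in every scenario whenever $\hat\sigma_m-\sigma=O_P(m^{-1/2})$. This covers Fremdt's simulations, which use the sample variance of uncorrelated GARCH errors with finite fourth moment.

Without enough moments, the sample variance fails even for i.i.d. errors. Take $\gamma=0$, $k^*=1$, $\Delta_m=1$ and $P(|\varepsilon_1|>x)\sim x^{-\nu'}$ with $2<\nu<\nu'<8/3$. Then (A2) holds (Major, 1976), and $m^{1-2/\nu'}(\hat\sigma_m-\sigma)$ has a stable limit of index $\nu'/2$. Theorem 2.1 gives
$$\tau_m-a_m=c\sqrt m(\hat\sigma_m-\sigma)+O_P(m^{1/4}).$$
Hence the stopping time has a stable limit on the larger scale $m^{2/\nu'-1/2}$.

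## A Proofs of Theorems 2.1–2.4

We first expand the stopping time. We then construct sequences that are hard to distinguish from white noise with one variance, yet can be coupled with a Wiener process with another variance. The theorems are deduced at the end.

**Lemma A.1.** *In every scenario the following hold.*

*a) $a_m\asymp\max\{k^*,(m^{1/2-\gamma}/|\Delta_m|)^{1/(1-\gamma)}\}$. In particular $a_m\to\infty$, $a_m/m\to0$ and $\kappa_m\to0$.*

*b) $a_m-k^*=c\vartheta_mb_m/\kappa_m$ with $\vartheta_m\in[1/2,1]$. Also $|\Delta_m|\sqrt{a_m}\to\infty$, $b_m\to\infty$ and $b_m/a_m\to0$.*

*c) If $s_m\to\sigma$, then $a_m(s_m)\sim a_m$, $\ a_m(s_m)-k^*\sim a_m-k^*$ and $a_m'(s_m)\sim cb_m/(\sigma\kappa_m)$.*

**Proof.** a) Either $a_m\le2k^*$ or $a_m/2\le a_m-k^*$, and always $a_m-k^*\le a_m$. Insert these bounds into (1) and use (A3)–(A5).

b) Equation (1) reads $|\Delta_m|(a_m-k^*)=\sigma c\sqrt{a_m}/\kappa_m$. This gives the identity and $|\Delta_m|\sqrt{a_m}\ge\sigma c/\kappa_m$. The rest follows from $b_m\asymp\sqrt{a_m}/|\Delta_m|$.

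c) Logarithmic differentiation of (1) gives
$$a_m'(s)=\frac{a_m(s)-k^*}{s\,[1-\gamma(1-k^*/a_m(s))]}\le\frac{2a_m(s)}s.$$
Hence $a_m(s_m)\sim a_m$. The second relation now follows from (1), and the third from the display and b). $\Box$

Let $M(k)=\operatorname{sgn}(\Delta_m)\sum_{i=1}^k\varepsilon_{m+i}$. For Page's detectors put
$$V_m=\frac{M(\lfloor a_m\rfloor)-\min_{0\le i<k^*}M(i)}{\sigma\sqrt{a_m}}.$$
For the ordinary detectors omit the minimum. By (A2), $-V_m\xrightarrow{\mathcal D}\Psi$.

**Lemma A.2.** *Under the assumptions of Theorem 2.1,*
$$\frac{\tau_m-a_m(\hat\sigma_m)}{b_m}=-V_m+o_P(1).$$

**Proof.** For known $\sigma$ this is essentially Fremdt's result. We give a direct argument that allows a random boundary. By symmetry assume $\Delta=\Delta_m>0$. Write $a=a_m$, $b=b_m$, $\hat a=a_m(\hat\sigma_m)$ and $\omega(t)=\sqrt a\,(t/a)^\gamma$.

We have
$$Q(k)=\tilde M(k)+\Delta(k-k^*+1)^+,\qquad \tilde M(k)=M(k)-\frac km\sum_{i=1}^m\varepsilon_i.$$
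By (A1), (A2) and $a/m\to0$, both $M(\lfloor at\rfloor)/(\sigma\sqrt a)$ and $\tilde M(\lfloor at\rfloor)/(\sigma\sqrt a)$ are within $o_P(1)$ of the Wiener process $W_m(at)/\sqrt a$, uniformly on $[0,2]$. Since $\gamma<1/2$, the same assumptions give
$$\max_{1\le k\le2a}|\tilde M(k)|/\omega(k)=O_P(1).$$

Set $f(t)=\Delta(t-k^*)^+/\omega(t)$ and $R(k)=\Gamma(k)/\omega(k)-f(k)$. Each detector differs from $\Delta(k-k^*+1)^+$ by at most $2\max_{i\le k}|\tilde M(i)|$, and $\Delta/\omega(1)\to0$. Thus $\max_{1\le k\le2a}|R(k)|=O_P(1)$.

By (1), $f(\hat a)=\hat\sigma_mc/\kappa_m$. Also $g(m,k)/\omega(k)=1/\kappa_m+o(1)$ uniformly for $1\le k\le2a$. Uniformly in this range, therefore,
$$\frac{\Gamma(k)-\hat\sigma_mc\,g(m,k)}{\omega(k)}=f(k)-f(\hat a)+R(k)+o_P(1). \tag{6}$$
The function $f$ is nondecreasing, and for $k^*<t\le2a$,
$$f'(t)=\frac{\Delta\,[1-\gamma(1-k^*/t)]}{\omega(t)}\ge\frac{\Delta}{4\sqrt a}\ge\frac\sigma{4b}. \tag{7}$$

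Fix $x>0$. By Lemma A.1, the points $\hat a\pm xb$ lie in $(k^*+1,2a-1)$ with probability tending to one. On this event, $f(k)-f(\hat a)\le-x\sigma/4$ for all $k\le\hat a-xb$, and $f(k)-f(\hat a)\ge x\sigma/4$ at $k=\lceil\hat a+xb\rceil$. Taking $x$ large in (6) shows that $\tau_m-\hat a=O_P(b)$.

Now let $k\in\{\tau_m-1,\tau_m\}$. Then $k/a\to1$ and $Q(k)/\sqrt a\to\infty$ in probability, whereas $\max_{i\le k}Q(i)-Q(k)=O_P(\sqrt a)$. So each two-sided detector agrees at $k$ with its one-sided version, with probability tending to one.

To evaluate the minimum in Page's detector, consider $k^*\le i\le2a$.

- If $i-k^*\le\sqrt{ab}=o(a)$, then $Q(i)\ge\tilde M(k^*-1)-o_P(\sqrt a)$ uniformly.
- Otherwise $Q(i)\ge\Delta\sqrt{ab}-O_P(\sqrt a)$ uniformly. This is positive with probability tending to one, because $\Delta^2b\ge\sigma\Delta\sqrt a\to\infty$.

Hence $\min_{0\le i\le k}Q(i)=\min_{0\le i<k^*}M(i)+o_P(\sqrt a)$, and so $R(k)=\sigma V_m+o_P(1)$.

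By the formula in (7), $f'=(1+o_P(1))\sigma/b$ between $k$ and $\hat a$. Thus (6) equals
$$\sigma\big[(k-\hat a)/b+V_m\big]+o_P(1).$$
It is negative at $\tau_m-1$ and nonnegative at $\tau_m$. Since $b\to\infty$, the lemma follows. $\Box$

We use two published facts. Write $d_{TV}$ for total variation distance.

**(F1)** (Lehec, 2013, Proposition 1.) Let $W$ be a Wiener process with respect to a filtration, and let $u$ be progressively measurable. For $T\le\infty$, the law of $W+\int_0^\cdot u\,dt$ on $[0,T)$ has relative entropy at most $\frac12E\int_0^Tu^2dt$ with respect to Wiener measure.

**(F2)** (Goldstein, 1979.) Two real random sequences $(z_i)$ and $(z_i')$ can be coupled so that, for every $n\ge0$, the probability $P(z_i\ne z_i'\text{ for some }i>n)$ equals the total variation distance between the laws of $(z_i)_{i>n}$ and $(z'_i)_{i>n}$.

**Lemma A.3.** *Let $Z(t)=W(t)+\int_0^tu\,ds$ be as in (F1), with $\mathcal E=E\int_0^\infty u^2dt<\infty$. On an extension of the probability space there is a Wiener process $B$ such that $\sup_{n\in\mathbb N}|Z(n)-B(n)|<\infty$ a.s. and*
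$$P(Z(n)\ne B(n)\text{ for some }n\in\mathbb N)\le\sqrt{\mathcal E}.$$

**Proof.** Apply (F1) after time $n$, followed by Pinsker's inequality. The increments $(Z(i)-Z(i-1))_{i>n}$ are then within total variation distance $(E\int_n^\infty u^2dt)^{1/2}$ of an i.i.d. standard normal sequence. This bound equals $\sqrt{\mathcal E}$ at $n=0$ and tends to zero. Apply (F2), and interpolate the normal partial sums by independent Brownian bridges. $\Box$

For a two-sided Wiener process $W$ and $\lambda>0$, let
$$U(t)=\int_{-\infty}^te^{-\lambda(t-s)}dW(s).$$
This process is stationary, with $dU=dW-\lambda U\,dt$ and $EU(t)^2=1/(2\lambda)$. The next lemma follows $\delta U$ within a widening band. The drift acts strongly only near the edge of the band, which avoids any logarithmic loss.

**Lemma A.4.** *For $\delta,\lambda>0$ there is a progressively measurable process $u$ such that, almost surely,*
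$$\Big|\delta\big(U(t)-U(0)\big)+\int_0^tu\,ds\Big|\le(1+t)^{1/\nu}\quad\text{for all }t\ge0,$$
*and*
$$E\int_0^\infty u^2dt\le C_\nu\big(\delta^2+\delta^{\nu+2}\lambda^{1-\nu/2}\big).$$

**Proof.** Constants in this proof depend only on $\nu$. Fix an even integer $q>\nu$. Put $r(t)=(1+t)^{1/\nu}/\delta$ and $\phi(x)=-\log(1-x^q)$ for $|x|<1$. Then
$$\phi'(x)=\frac{qx^{q-1}}{1-x^q},\qquad \phi''(x)=\phi'(x)^2+\frac{q(q-1)x^{q-2}}{1-x^q}.$$
Consider the equation
$$dH=dW-\lambda H\,dt-w\,dt,\qquad H(0)=0,\qquad x=\frac Hr,\quad w=\frac{\phi'(x)}r.$$
Its coefficients are locally Lipschitz, so it has a strong solution until $|x|$ reaches $1$. By Itô's formula, the drift of $\phi(x(t))$ is
$$-\Big(\lambda+\frac{r'}r\Big)x\phi'(x)-\frac{\phi'(x)^2}{r^2}+\frac{\phi''(x)}{2r^2}\ \le\ -\frac{w^2}4+\frac{G(x,\lambda r^2)}{r^2},$$
where
$$G(x,z)=-\frac{\phi'(x)^2}4+\frac{qx^{q-2}}{1-x^q}\Big(\frac{q-1}2-zx^2\Big).$$

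The first term of $G$ has double poles at $\pm1$. So there is $x_0<1$ such that $G(x,z)\le0$ for all $|x|\ge x_0$ and $z\ge0$. For $|x|<x_0$, positivity of $G$ requires $zx^2<(q-1)/2$. Hence
$$G(x,z)\le C\min\{1,z^{1-q/2}\}.$$
Put $t_0=(\delta^2/\lambda)^{\nu/2}$, so that $\lambda r(t)^2\ge(t/t_0)^{2/\nu}$. Since $2<\nu<q$,
$$\int_0^\infty\sup_x\frac{G(x,\lambda r^2)}{r^2}\,dt\le C\lambda t_0\int_0^\infty\min\{y^{-2/\nu},y^{-q/\nu}\}\,dy\le C\lambda t_0.$$

Let $\zeta_N$ be the first time at which $\phi(x)$ reaches $N$. The stopped stochastic integral is a martingale, so
$$E\phi(x(t\wedge\zeta_N))+\frac14E\int_0^{t\wedge\zeta_N}w^2ds\le C\lambda t_0.$$
Thus $P(\zeta_N<\infty)\le C\lambda t_0/N$. It follows that the solution is global, that $|H|<r$, and that $E\int_0^\infty w^2dt\le C\lambda t_0$.

The process $F=U-H$ satisfies $F'+\lambda F=w$ and $F(0)=U(0)$. Squaring and integrating gives
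$$\int_0^\infty(F')^2dt\le\int_0^\infty w^2dt+\lambda U(0)^2.$$
Take $u=-\delta F'$. Then $\delta(U(t)-U(0))+\int_0^tu\,ds=\delta H(t)$, and $E\int_0^\infty u^2dt\le\delta^2(C\lambda t_0+1/2)$. $\Box$

We now define the error sequences. A *layer* has parameters $(v,\delta,\lambda,p)$ with
$$1\le v-\delta\le v\le2,\qquad 0<\lambda\le1,\qquad 0\le p\le1/2.$$
If $p=0$, let $\xi_n\equiv1$. If $p>0$, let $(\xi_n)$ be the stationary Markov chain on $\{0,1\}$ that changes state with probability $p$ at each step, independent of $W$. Put
$$Y(n)=vW(n)-\delta\big(\xi_nU(n)-\xi_0U(0)\big),\qquad y_n=Y(n)-Y(n-1).$$
The sequence $(y_n)$ is stationary and centered. For $p=0$ it is Gaussian, and
$$Y(n)=(v-\delta)W(n)+\delta\lambda\int_0^nU(t)\,dt. \tag{8}$$
The layer $(v,0,1,0)$ is called *white with amplitude $v$*.

A layer is *$j$-admissible* if $p\le\lambda^j$ and it can be coupled with a Wiener process $B$ so that
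$$K=\sup_{n\ge1}n^{-1/\nu}|Y(n)-vB(n)|$$
is finite a.s. and satisfies $P(K>3)\le2^{-j}$. White layers are $j$-admissible for every $j$.

A *configuration* $\Pi$ consists of independent layers indexed by $j\ge0$. Layer $0$ is white with amplitude $1$, and layer $j$ is $j$-admissible for $j\ge1$. The configuration defines
$$\varepsilon_i=\sum_{j\ge0}2^{-j}y_i^{(j)},\qquad \sigma(\Pi)^2=\sum_{j\ge0}4^{-j}v_j^2.$$
We write $P_\Pi$ for the law of this sequence, and call $\Pi$ *Gaussian* if all $p_j$ are zero.

**Lemma A.5.** *For every configuration the following hold.*

*a) The sequence $(\varepsilon_i)$ belongs to $\mathcal S_\nu$ with $\sigma=\sigma(\Pi)$, and has moments of all orders. If $\Pi$ is Gaussian, the sequence is Gaussian and strongly mixing, with nonnegative summable autocovariances.*

*b) If $\Pi$ and $\Pi'$ agree in layers $0,\dots,j$, then $|\sigma(\Pi)-\sigma(\Pi')|\le C2^{-j}$, and the two laws of $(\varepsilon_1,\dots,\varepsilon_n)$ are within $C\sqrt n\,2^{-j}$ in $d_{TV}$. Here $C$ is absolute. This law is also $d_{TV}$-continuous in the amplitude of any white layer $j\ge1$.*

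*c) In every scenario, $V_m=V_m^\circ+o_P(1)$, where $V_m^\circ$ is independent of $\varepsilon_1,\dots,\varepsilon_m$.*

**Proof.** a) Write
$$y_i=v\big(W(i)-W(i-1)\big)-\delta\xi_i\big(U(i)-U(i-1)\big)-\delta(\xi_i-\xi_{i-1})U(i-1).$$
The increment $U(i)-U(i-1)$ has variance $(1-e^{-\lambda})/\lambda\le1$. Hence $\|y_i\|_s\le C_s(1+p^{1/s}\lambda^{-1/2})$ for $s\ge2$. For layers $j\ge s/2$ this is at most $2C_s$. So the series defining $\varepsilon_i$ converges a.s. and in every $L^s$.

The Gaussian sequence $(W(i)-W(i-1),U(i))$ has correlations tending to zero. It is therefore mixing in the ergodic-theoretic sense, and so is $(\xi_i)$. Countable products and factors preserve this property, so $(\varepsilon_i)$ is ergodic.

Realize the admissible couplings independently, and put $B=\sigma^{-1}\sum_j2^{-j}v_jB_j$. This is a Wiener process, and
$$\sup_nn^{-1/\nu}\Big|\sum_{i\le n}\varepsilon_i-\sigma B(n)\Big|\le\sum_j2^{-j}K_j.$$
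Every $K_j$ is finite, and by the Borel–Cantelli lemma only finitely many exceed $3$. Thus the right-hand side is finite a.s.

If $p=0$, then (8) represents $y_i$ as a Wiener integral of a nonnegative kernel. Its autocovariances are thus nonnegative, and their sum is $\lim_n\operatorname{Var}Y(n)/n=v^2$. For Gaussian $\Pi$ the autocovariances of $(\varepsilon_i)$ are therefore nonnegative and sum to $\sigma^2$. The spectral density is continuous, and it is positive because of layer $0$. A stationary Gaussian sequence with such a density is strongly mixing (Kolmogorov and Rozanov, 1960).

b) The bound for $\sigma$ is immediate. For the other claims, use the same realization of the common layers and condition on all layers except layer $0$. Then apply $d_{TV}(N(x,I_n),N(x',I_n))\le\|x-x'\|$ and the uniform bound on $\|y_i^{(j)}\|_2$ from a). For continuity in an amplitude, use the same Wiener process in that layer.

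c) For one layer let $\Lambda(n)=\max_{k\le n}|\xi_kU(k)-\xi_0U(0)|$. For fixed parameters, $E\Lambda(n)=O(\sqrt{\log n})$. For a bound that is uniform over the layers, use
$$U(t)-U(0)=W(t)-\lambda\int_0^te^{-\lambda(t-s)}W(s)\,ds-(1-e^{-\lambda t})U(0).$$
Together with $p\le\lambda$, this gives
$$E\Lambda(n)\le2E\sup_{0\le t\le n}|W(t)|+\frac{\min(1,\lambda n)+\min(1,pn)}{\sqrt\lambda}\le C\sqrt n.$$
Let $W^\circ=\sigma^{-1}\sum_j2^{-j}v_jW_j$. Dominated convergence in $j$ yields
$$E\max_{k\le n}\Big|\sum_{i\le k}\varepsilon_i-\sigma W^\circ(k)\Big|=o(\sqrt n).$$
By stationarity the same bound holds after time $m$. Define $V_m^\circ$ as $V_m$, with $\sigma(W^\circ(m+k)-W^\circ(m))$ in place of $\sum_{i\le k}\varepsilon_{m+i}$. These increments are independent of the training sample. $\Box$

**Lemma A.6.** *Given $j\ge1$ and $A>0$, there are $L>0$ and $\eta\in(0,0.1)$ such that the following hold for all large $m$, whenever*
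$$A\rho_m/2\le\delta\le A\rho_m,\qquad 1+\delta\le v\le2,\qquad \lambda=L/(m\delta^2).$$

*a) The layer $(v,\delta,\lambda,p)$ is $j$-admissible for $p=0$ and for all sufficiently small $p>0$.*

*b) Let two configurations differ only in layer $j$, which is white with amplitude $v-\delta$ in $\Pi$ and equals $(v,\delta,\lambda,0)$ in $\Pi'$. If an event $E$ is determined by $\varepsilon_1,\dots,\varepsilon_{2m}$ and $P_\Pi(E)\ge1-\eta$, then $P_{\Pi'}(E)\ge0.9$.*

**Proof.** a) Since $\rho_m^{2\nu}=m^{1-\nu/2}$,
$$\delta^{\nu+2}\lambda^{1-\nu/2}=(\delta/\rho_m)^{2\nu}L^{1-\nu/2}\le A^{2\nu}L^{1-\nu/2}.$$
As $\nu>2$, we can fix $L$ so that the energy bound in Lemma A.4 is at most $4^{-j-1}$ for all large $m$. Also $\lambda\le1$ for large $m$.

Let $p=0$, take $u$ from Lemma A.4, and put $Z=W+v^{-1}\int_0^\cdot u\,dt$. Then $|Y(n)-vZ(n)|\le2n^{1/\nu}$. Lemma A.3 supplies a Wiener process $B'$ for which the corresponding supremum $K'$ is finite and $P(K'>2)\le2^{-j-1}$.

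For $p>0$, take $\xi$ independent of $(W,B')$ and put $B=\xi_0B'+(1-\xi_0)W$. This is a Wiener process, and
$$K\le K'+\sup_nn^{-1/\nu}|\xi_n-\xi_0||U(n)|.$$
Since $U(n)=o(n^{1/\nu})$ a.s., the last supremum is finite. For every $n_1$, it exceeds $1$ with probability at most
$$pn_1+P\Big(\sup_{n>n_1}n^{-1/\nu}|U(n)|>1\Big).$$
Choose $n_1$ large and then $p\le\lambda^j$ small, so that this is at most $2^{-j-1}$.

b) By (8), (F1) and $v-\delta\ge1$, the relative entropy of $P_{\Pi'}$ with respect to $P_\Pi$ on the first $2m$ coordinates is at most
$$\tfrac12\,\delta^2\lambda^2\cdot\frac{2m}{2\lambda}=\frac L2.$$
Here we used that sampling at integer times and adding the other layers cannot increase relative entropy. Passing to the partition $\{E,E^c\}$ gives
$$P_{\Pi'}(E^c)\log(1/\eta)\le L/2+\log2.$$
It suffices to take $\eta=\exp(-10(L/2+\log2))$. $\Box$

**Proof of Theorem 2.4.** In part (a) we consider only Gaussian configurations, and define
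$$\pi_m(\Pi,t)=P_\Pi\big(|T_m-\sigma(\Pi)|\le t\rho_m\big).$$
In part (b) we consider all configurations, and define
$$\pi_m(\Pi,t)=\sup_xP_\Pi\big(|T_m-x|\le t\rho_m\big).$$
By Lemma A.5 a), it suffices to refute the assumption
$$\pi_m(\Pi,1)\to1\ \text{ along }\mathbb M\text{, for every configuration considered.} \tag{9}$$

*Claim.* Assume (9), and let $\Pi$ and $j\ge1$ be given. For all large $m\in\mathbb M$, layer $j$ can be replaced so that the new configuration $\Pi'$ is of the type considered and $\pi_m(\Pi',2)\le0.6$.

Let $\Pi_v$ be obtained from $\Pi$ by making layer $j$ white with amplitude $v\in[1,2]$, and write $\sigma_v=\sigma(\Pi_v)$. Since $\sigma_v\le2$, we have $d\sigma_v/dv\ge c_j:=4^{-j}/2$. Apply Lemma A.6 with $A=10/c_j$ to obtain $L$ and $\eta$. Below, $\lambda=L/(m\delta^2)$.

*Proof of the claim in part (a).* Take $\delta=A\rho_m$ and the new layer $(1+\delta,\delta,\lambda,0)$. By (9), the event $\{|T_m-\sigma_1|\le\rho_m\}$ has $P_{\Pi_1}$-probability at least $1-\eta$ for large $m\in\mathbb M$. By Lemma A.6 b), its $P_{\Pi'}$-probability is at least $0.9$. Since $\sigma(\Pi')-\sigma_1\ge10\rho_m$, we get $\pi_m(\Pi',2)\le0.1$.

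*Proof of the claim in part (b).* By Lemma A.5 b), the map $v\mapsto\pi_m(\Pi_v,1)$ is continuous. So the sets
$$\{v\in[1,2]:\pi_m(\Pi_v,1)\ge1-\eta/2\text{ for all }m\in\mathbb M,\ m\ge m_0\},\qquad m_0\in\mathbb N,$$
are closed. By (9) they cover $[1,2]$. By Baire's theorem one of them contains an interval $[v',v'']$ with $v'<v''$.

For large $m\in\mathbb M$ put $N=\lceil(v''-v')/(A\rho_m)\rceil$ and $\delta=(v''-v')/N$. Then $\delta\le A\rho_m$ and $\delta\sim A\rho_m$. Choose $x_0,\dots,x_N$ such that
$$P_{\Pi_{v'+i\delta}}(|T_m-x_i|\le\rho_m)\ge1-\eta,\qquad 0\le i\le N.$$
Consistency under the two fixed configurations $\Pi_{v'}$ and $\Pi_{v''}$ gives
$$x_N-x_0\to\sigma_{v''}-\sigma_{v'}\ge c_j(v''-v').$$
Hence, for large $m$, some $i$ satisfies
$$x_i-x_{i-1}\ge(1-o(1))c_j\delta\ge9\rho_m.$$

Put $v=v'+i\delta$, and take the new layer $(v,\delta,\lambda,p)$ with small $p>0$. Each of the following two events has probability $(1-p)^{2m}/2$.

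- Given $\xi_0=\dots=\xi_{2m}=0$, the first $2m$ errors have the same law as under $\Pi_v$. So $|T_m-x_i|\le\rho_m$ with conditional probability at least $0.9$.
- Given $\xi_0=\dots=\xi_{2m}=1$, they have the law obtained from the layer $(v,\delta,\lambda,0)$. By Lemma A.6 b), $|T_m-x_{i-1}|\le\rho_m$ with conditional probability at least $0.9$.

For small $p$, the law of $T_m$ thus gives mass at least $0.4$ to each of two intervals that are at least $7\rho_m$ apart. An interval of length $4\rho_m$ misses one of them. This proves the claim.

*Iteration.* Start from the configuration in which all layers are white with amplitude $1$. Apply the claim successively at indices $j_1<j_2<\cdots$. This gives $m_1<m_2<\cdots$ in $\mathbb M$ and configurations $\Pi^{(k)}$ with $\pi_{m_k}(\Pi^{(k)},2)\le0.6$.

After step $k$, use Lemma A.5 b) to choose $j_{k+1}$ so large that any changes in layers $j\ge j_{k+1}$ move $\sigma$ by at most $\rho_{m_k}$, and move the law of the first $2m_k$ errors by at most $0.1$ in $d_{TV}$.

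Each layer is changed at most once. So the construction defines a configuration $\Pi^{(\infty)}$ of the type considered. It satisfies $\pi_{m_k}(\Pi^{(\infty)},1)\le0.7$ for every $k$, which contradicts (9). $\Box$

**Proof of Theorem 2.1.** The limit follows from Lemma A.2. Relation (3) follows from the mean value theorem and Lemma A.1 c). $\Box$

**Proof of Theorem 2.2.** The assertions about the condition $\rho_m=o(\kappa_m)$ come from Lemma A.1 a). The order of $\kappa_m$ does not involve $\sigma$ or $c$, and for fixed $\Delta$,
$$\kappa_m\asymp\max\big\{m^{-(1/2-\gamma)(1-\beta)},\ m^{-(1-2\gamma)/(4(1-\gamma))}\big\}.$$
Comparing exponents with $\rho_m$ gives (5). By (A5), the second term is a lower bound for the order of $\kappa_m$ in every scenario. It is attained for fixed $\Delta$ and $\beta=0$. This gives the criterion $\gamma>2/(\nu+2)$.

(a) The estimator (4) does not depend on $\mu$. Replace the block sums of the errors by the corresponding increments of $\sigma B$. By the triangle inequality in $\mathbb R^J$, this changes $\hat\sigma_m$ by $O(m^{1/\nu}/\sqrt\ell)=O(\rho_m)$ a.s. The resulting variable has the law of
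$$\sigma\sqrt{\chi^2_{J-1}/(J-1)}=\sigma+O_P(J^{-1/2}).$$
Thus
$$\hat\sigma_m-\sigma=O_P(\rho_m), \tag{10}$$
and Theorem 2.1 with $s_m=\sigma$ gives (2).

(b) and (c). Choose an infinite set $\mathbb M$ along which $\kappa_m=O(\rho_m)$. This choice does not depend on $\sigma$. Let the errors come from a configuration, let $\tilde a_m$ be constants, and put $Z_m=(a_m(\hat\sigma_m)-\tilde a_m)/b_m$. By Lemmas A.2 and A.5 c),
$$\frac{\tau_m-\tilde a_m}{b_m}=Z_m-V_m^\circ+o_P(1), \tag{11}$$
where $Z_m$ and $V_m^\circ$ are independent and $-V_m^\circ\xrightarrow{\mathcal D}\Psi$.

Suppose that the left-hand side also converges to $\Psi$. The characteristic function of $\Psi$ does not vanish near zero. So $Ee^{itZ_m}\to1$ near zero, and hence $Z_m\to0$ in probability.

If $\tilde a_m=a_m$, then (3) gives $\hat\sigma_m-\sigma=o_P(\kappa_m)$, which is $o_P(\rho_m)$ along $\mathbb M$. This is impossible for the Gaussian configuration provided by the proof of Theorem 2.4 (a) with $T_m=\hat\sigma_m$. This proves (b).

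For general $\tilde a_m$, let $s_m$ be a median of $\hat\sigma_m$. Then $s_m\to\sigma$. The number $(a_m(s_m)-\tilde a_m)/b_m$ is a median of $Z_m$, so it tends to zero. By (3), $\hat\sigma_m-s_m=o_P(\rho_m)$ along $\mathbb M$. This is impossible for the configuration provided by the proof of Theorem 2.4 (b), and (c) follows. $\Box$

**Proof of Theorem 2.3.** (b) Put $T_m=h^{-1}((\tau'_m-k^*)/D_m)$ if $\tau'_m\le m$ and the argument lies in the range of $h$. Otherwise put $T_m=1$. Since the scenario is fixed, $T_m$ is a function of $\varepsilon_1,\dots,\varepsilon_{2m}$. It is consistent, because $k^*+D_m=o(m)$.

Suppose that $\tau'_m-\tilde a_m=o_P(\rho_mD_m)$ along $\mathbb M$. Then $(\tilde a_m-k^*)/D_m\to h(\sigma)$ along $\mathbb M$. As $h^{-1}$ is locally Lipschitz,
$$T_m-h^{-1}\big((\tilde a_m-k^*)/D_m\big)=o_P(\rho_m)\quad\text{along }\mathbb M.$$
This is impossible for the sequence given by Theorem 2.4 (b).

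(a) The upper bound follows from Theorem 2.1, (10) and Lemma A.1 b). For the lower bound we distinguish two cases.

If $\rho_m=o(\kappa_m)$, the stated order is that of $b_m$. Take i.i.d. normal errors given by an all-white configuration. By independence, the characteristic function of $Z_m-V_m^\circ$ in (11) is bounded in modulus by that of $V_m^\circ$. Since $\Psi$ is nondegenerate, (11) cannot tend to zero in probability.

Otherwise $b_m=O(\rho_m(a_m-k^*))$ along some infinite set $\mathbb M$. For every consistent estimator, Lemmas A.1 and A.2 give $(\tau_m-k^*)/(a_m-k^*)\to1$ in probability. By (1), the hypothesis of part (b) therefore holds with the following choices.

- Under (I), take $D_m=(cm^{1/2-\gamma}/|\Delta_m|)^{1/(1-\gamma)}$ and $h(\sigma)=\sigma^{1/(1-\gamma)}$.
- Under (II), take $D_m=k^*$, and let $h(\sigma)>0$ solve $h(1+h)^{-\gamma}=c\sigma/C_1$.
- Under (III), take $D_m=cm^{1/2-\gamma}(k^*)^\gamma/|\Delta_m|$ and $h(\sigma)=\sigma$.

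In each case $D_m\asymp a_m-k^*=o(m)$, so part (b) completes the proof. $\Box$
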